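# THE ORACLE PROPERTY OF BACKFITTING AND THE TIME ORDER OF THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

> The smooth backfitting estimator of Mammen, Linton and Nielsen is applied to time series, but it ignores the order of the observations. We ask how much of this order the oracle property requires when past errors may influence future covariates. Our results are uniform over additive models with components in a Sobolev ball of order $\beta\in(1/2,2]$, martingale difference errors, and unknown conditional design densities bounded away from zero and infinity. Among estimators that ignore the order, the minimax rate for a twice differentiable component at a point is $n^{-\beta/(2\beta+1)}$, and smooth backfitting attains it. No such estimator has the oracle property, and none estimates even the slope of a linear component at a faster rate. If each observation is dated to one of $B$ consecutive periods, this error can be reduced by a factor geometric in $B$, and by no more, until it reaches that of the oracle. For $\beta=2$ the oracle property is attainable if and only if $B\to\infty$. For $\beta<2$ the number of periods needed is of order $\log n$.

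*Key words and phrases.* Additive models, backfitting, feedback, minimax lower bound, oracle property, permutation invariance.

## 1. Introduction

One component of an additive regression function can often be estimated as accurately as if the others were known. Mammen, Linton and Nielsen (1999), hereafter MLN, proved this oracle property for local linear smooth backfitting, for independent data and for stationary mixing time series. For independent data it has become a general principle. Horowitz, Klemelä and Mammen (2006) extended it to a wide range of smoothers, Wahl (2014) to nuisance components much rougher than the component of interest, and Gregory, Mammen and Wahl (2016) to sparse high-dimensional models.

MLN state their main conditions without reference to a sampling scheme, and they use the same estimator for a time series as for a random sample. Shuffling the observations does not change it. Is anything lost by this?

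Their condition (A6) shows where a loss could occur. It requires the stochastic error of the smoother in $x_2$ to average out against the estimated conditional density of $X_2$ given $X_1=x_1$. If later covariates are drawn toward places where earlier errors were positive, such averaging cannot be expected. The oracle is not harmed, because its stochastic error is a normalized martingale. The question is whether the difficulty belongs to this estimator or to every estimator that ignores the order.

Feedback has mostly been studied in linear models. Lai and Wei (1982) gave the basic theory of least squares. Nickell (1981) and Mikusheva and Sølvsten (2023) described the bias caused by many nuisance parameters. Zhang, Janson and Murphy (2020) showed that pooling the batches of an adaptive experiment can destroy the asymptotic normality of least squares. Remedies that use the time order include forward deviations [Arellano and Bover (1995)], online debiasing [Deshpande, Mackey, Syrgkanis and Taddy (2018), Deshpande, Javanmard and Mehrabi (2023)] and weighting by a known sampling rule [Lin, Khamaru and Wainwright (2023)]. Khamaru et al. (2021) proved a lower bound for a single coefficient under unrestricted adaptivity; see also Lin, Ying, Ghosh, Khamaru and Zhang (2023). That bound applies to all estimators, so it does not measure the value of the order. We know of no earlier lower bound that does.

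In this paper we allow unknown feedback, subject to upper and lower bounds on the conditional design densities. The nuisance components have Sobolev smoothness $\beta\in(1/2,2]$. Our main result is a lower bound for all estimators that know only to which of $B$ consecutive periods each observation belongs. Their worst-case error is at least of order $\gamma^Bn^{-\beta/(2\beta+1)}$ for a constant $\gamma\in(0,1)$. This holds even when the component of interest is linear, the errors are independent and normal, and all conditional design densities are close to one.

For $B=1$ the bound is attained by smooth backfitting. Thus, without the order, a smooth component inherits the rate of a rough one. For general $B$ we obtain an upper bound of the same form by running one backfitting sweep on each period, from the last period backward. Together the bounds give the order of magnitude of the number of periods that the oracle property requires.

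Section 2 describes the model. Section 3 treats smooth backfitting, Section 4 gives the lower bound, and Section 5 gives the algorithm and the number of periods. The proofs are in the Appendix.

## 2. Sampling with feedback

We observe $(X^1,Y^1),\dots,(X^n,Y^n)$ in this order, where $X^i\in\mathbb R^d$ and $d\ge2$ is fixed. Whenever $X^i\in[0,1]^d$,

$$Y^i=m(X^i)+\varepsilon^i,\qquad m(x)=m_0+\sum_{j=1}^dm_j(x_j),\qquad\int_0^1m_j=0.\tag{1}$$

Observations outside the cube contribute zero to all sums. We write $\|\cdot\|$ for Lebesgue $L_2$ norms. We write $\|f\|_{H^\beta}^2$ for the infimum of $\int(1+t^2)^\beta|\hat F(t)|^2dt$ over extensions $F$ of $f$ to the line.

**Assumptions.** Fix an integer $q\ge1$ and constants $0<\underline p<1<\overline p$, $\sigma>0$, $L>0$ and $\beta>1/2$. The observations are adapted to a filtration $(\mathcal F_i)$, and the following hold.

- **(C1)** On $\{X^i\in[0,1]^d\}$ we have $E[\varepsilon^i\mid\mathcal F_{i-1},X^i]=0$ and $E[(\varepsilon^i)^2\mid\mathcal F_{i-1},X^i]\le\sigma^2$.
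- **(C2)** The conditional law of $X^i$ given $\mathcal F_{i-q}$ has on $[0,1]^d$ a density $p^i$ with $\underline p\le p^i\le\overline p$.
- **(C3)** $|m_0|\le L$, and $\|m_j\|_{H^\beta}\le L$ for all $j$.

Let $\mathcal P_n$ be the class of laws satisfying (1) and (C1)–(C3). Let $\mathcal P_n^*$ be the subclass in which $m_1$ is twice differentiable with $|m_1''|\le L$. All statements involving $O_P$ and $o_P$ are uniform over the class named. We put
$$r_n=n^{-\beta/(2\beta+1)}.$$

Stationarity is not assumed. With $q=1$, condition (C2) covers sequential experiments that keep some randomization. With $q=d+1$ and suitable bounds, it covers an autoregression of order $d$ whose regression function is bounded and whose i.i.d. innovations have a bounded, continuous, positive density.

Let $K$ be a symmetric Lipschitz probability density with support $[-1,1]$. Fix $x_*\in(0,1)$ and $h_*=c_hn^{-1/5}$ with $c_h>0$. The *oracle estimator* $\ddot m_1(x_*)$ is the local linear fit, with kernel $K$ and bandwidth $h_*$, to the pairs $(X_1^i,\,m_1(X_1^i)+\varepsilon^i)$. An estimator has the *oracle property* if it equals $\ddot m_1(x_*)+o_P(n^{-2/5})$ over $\mathcal P_n^*$. Least squares fits are set to zero when they are not uniquely defined.

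Divide $\{1,\dots,n\}$ into consecutive, nonrandom, possibly empty intervals $T_1,\dots,T_B$, called *periods*. A *$B$-period estimator* is one that, for some such division, is unchanged by permutations of the observations within periods. It may be randomized, in which case the invariance refers to its distribution given the data.

For $B=1$ we call the estimator *order-free*. Backfitting, marginal integration, spline and series estimators are order-free. So are two-step procedures built from them, with or without random sample splitting.

## 3. Smooth backfitting under feedback

For $u,v\in[0,1]$ let $K_h(u,v)=K((u-v)/h)/\int_0^1K((w-v)/h)\,dw$. Consider tuples $f=(f_0,f_1,\dots,f_d,f^1,\dots,f^d)$ consisting of a constant and $2d$ functions in $L_2[0,1]$, with $\int f_j=0$. The local linear smooth backfitting estimator minimizes

$$\|Y-f\|_*^2=\frac1n\sum_{i=1}^n\int\Big[Y^i-f_0-\sum_j\Big\{f_j(x_j)+f^j(x_j)\frac{X_j^i-x_j}h\Big\}\Big]^2\prod_jK_h(x_j,X_j^i)\,dx.\tag{2}$$

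This is the projection estimator of MLN, except that we center the components with respect to Lebesgue measure; see also Hiabu, Mammen and Meyer (2022). We denote the entries of the minimizer by $\tilde m_0,\tilde m_j,\tilde m^j$, take their continuous versions, and put $\tilde m=\tilde m_0+\sum_j\tilde m_j$.

**Theorem 1 (Rate of smooth backfitting).** *Suppose that $1/2<\beta\le2$, $h\to0$ and $nh^2\to\infty$. There are events $\Omega_n$, determined by the covariates, with $\inf_{\mathcal P_n}P(\Omega_n)\to1$, on which (2) has a unique minimizer. For large $n$ and all laws in $\mathcal P_n$,*

$$E\big[1_{\Omega_n}\|\tilde m-m\|\big]\le C\{\sigma(nh)^{-1/2}+Lh^\beta\}.\tag{3}$$

*Over $\mathcal P_n^*$ the same bound holds for $E[1_{\Omega_n}|\tilde m_1(x_*)-m_1(x_*)|]$. The constant $C$ does not depend on $L$ or $\sigma$, and $\sigma=0$ is allowed.*

With $h\asymp n^{-1/(2\beta+1)}$ the theorem gives the rate $r_n$. For $\beta<2$ this is slower than the oracle rate. The next section shows that no order-free estimator does better.

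## 4. A lower bound for estimators that use B periods

Fix $\delta\in(0,1)$ with $[1-\delta,1+\delta]\subset[\underline p,\overline p]$, and put $\gamma_1=\delta/60$.

**Theorem 2 (Lower bound).** *Let $\beta>1/2$, and let $\lambda$ be an infinitely differentiable function on $[0,1]$ with $|\lambda|\le1$ and $\int\lambda=0$. There is $c>0$, depending only on $\beta$ and $\sigma$, with the following property. Take any sequence of divisions into $B=B_n\le\log n$ periods, and put*

$$\theta_n=c\,L^{1/(2\beta+1)}\gamma_1^{B}\,r_n.\tag{4}$$

*For large $n$ there are mixtures $P_n^+$ and $P_n^-$ of laws in $\mathcal P_n^*$, with $m_1=\theta_n\lambda$ and $m_1=-\theta_n\lambda$ respectively, such that*

$$\sup_\varphi|E_n^+\varphi-E_n^-\varphi|\to0.\tag{5}$$

*The supremum is over all $[0,1]$-valued statistics that are invariant under permutations within periods.*

*Under every law in these mixtures, the conditional density of $X^i$ given the past lies in $[1-\delta,1+\delta]$, and the pairs $(X_1^i,\varepsilon^i)$ are i.i.d. with law $U[0,1]\otimes N(0,\sigma^2)$.*

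Suppose it is known that $m_1=\theta\lambda$, where $\lambda\not\equiv0$. Applying (5) to the indicator of $\{\hat\theta>0\}$ shows that every $B$-period estimator $\hat\theta$ satisfies
$$\liminf_{n\to\infty}\ \sup P(|\hat\theta-\theta|\ge\theta_n)\ge\tfrac12 .$$

With Theorem 1, it follows that for $1/2<\beta\le2$ the minimax rate of order-free estimators of $m_1(x_*)$ over $\mathcal P_n^*$ is exactly $r_n$. Splitting the sample into a fixed number of consecutive parts does not change this rate. The choice $\lambda(u)=2u-1$ shows that a bounded number of periods never allows uniform $\sqrt n$-consistency for a linear component, however large $\beta$ is.

For $B=1$ the idea of the proof is as follows. About half of the sample is drawn from the uniform design. The rest is drawn from a density tilted according to $m_2$ and the errors of the first half. Given the tilt, those errors no longer have mean zero. We arrange that, in the pooled sample, their means exactly offset the difference between the two regression functions. The halves still differ from each other, but this is almost invisible unless one knows which observations came first.

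The sampling rules in this construction depend on $m_2$, as the class $\mathcal P_n$ permits. In this respect the result resembles that of Robins and Ritov (1997), where a factor that cancels from the likelihood is nevertheless needed for uniformly good estimation. For smooth backfitting itself, the oracle property fails even without a signal.

**Corollary 1.** *Let $h=h_*$. There is a sequence of laws in $\mathcal P_n$ with $m\equiv0$, i.i.d. normal errors and conditional design densities in $[1-\delta,1+\delta]$, along which $n^{2/5}\{\tilde m_1(x_*)-\ddot m_1(x_*)\}$ does not tend to zero in probability.*

## 5. Backfitting in reverse time

We now show that an improvement geometric in $B$ can be achieved. Choose $\kappa\in(0,1/2]$. Let $T_b$ have $n_b=\lfloor\kappa n/b^2\rfloor$ elements for $2\le b\le B$, so that $T_1$ has $n_1\ge(1-\kappa)n$ elements.

Divide $[0,1]$ into $J$ equal bins. Let $\mathcal H_J$ be the space of additive functions whose components are constant on the bins, and let $\Pi$ be the orthogonal projection of $L_2([0,1]^d)$ onto it. Put
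$$\phi_x(y)=1+\sum_{j=1}^d\big(J\,1\{x_j\text{ and }y_j\text{ lie in the same bin}\}-1\big).$$
Then $\langle\phi_x,f\rangle=f(x)$ for $f\in\mathcal H_J$, and $\|\phi_x\|^2\le dJ$. For an additive function $f$, let $f_{-1}$ denote $f$ minus its centered first component.

Start from $g^{[B+1]}=\Pi\tilde m$, where $\tilde m$ is computed from the whole sample with $h=n^{-1/(2\beta+1)}$. For $b=B,B-1,\dots,2$ put

$$g^{[b]}=g^{[b+1]}+\frac\eta{n_b}\sum_{i\in T_b}\{Y^i-g^{[b+1]}(X^i)\}\,\phi_{X^i}.\tag{6}$$

This is a damped backfitting sweep. Each component receives a multiple of a centered histogram smooth of the current residuals in period $b$.

Finally, as in Linton (1997), we smooth the partial residuals. Let $\check m_1(x_*)$ be the local linear fit with bandwidth $h_*$ to the pairs $(X_1^i,\,Y^i-g^{[2]}_{-1}(X^i))$, $i\in T_1$. Let $\check\theta$ be the least squares coefficient of the same residuals on $2X_1^i-1$. Both are $B$-period estimators.

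The sweeps run backward so that their adjoints run forward. The adjoint recursion gives each error a weight determined by earlier periods and by its own covariate. It is a block version of the online debiasing recursion of Deshpande et al. (2018).

**Theorem 3 (Upper bound).** *Suppose that $1/2<\beta\le2$ and $1\le B\le(\log n)^2$. There is $\eta_0>0$, depending only on $d,q,\underline p,\overline p$, such that the following hold for each fixed $\eta\in(0,\eta_0]$, with $\gamma_2=(1-\eta\underline p/2)^{1/2}$.*

*(i) If $\kappa=n^{-1/10}$ and $J=\lfloor n^{4/5}\rfloor$, then over $\mathcal P_n^*$,*
$$\check m_1(x_*)-\ddot m_1(x_*)=O_P(\gamma_2^Br_n)+o_P(n^{-2/5}).$$

*(ii) If $\kappa=1/2$ and $J=\lfloor n/(\log n)^5\rfloor$, then over the laws in $\mathcal P_n$ with $m_1(u)=\theta(2u-1)$,*
$$\check\theta-\theta=O_P(\gamma_2^Br_n+n^{-1/2}).$$

Theorems 2 and 3 together answer the question of the Introduction.

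**Theorem 4 (Number of periods).** *Let $1/2<\beta\le2$. A $B_n$-period estimator with the oracle property exists if $\gamma_2^{B_n}r_n=o(n^{-2/5})$, and only if $\gamma_1^{B_n}r_n=o(n^{-2/5})$. In particular:*

*(i) For $\beta=2$, one exists if and only if $B_n\to\infty$.*

*(ii) For $\beta<2$, there are constants $0<c<C$ such that one exists if $B_n\ge C\log n$, and none exists if $B_n\le c\log n$.*

We close with two remarks.

1. The loss is due to feedback. For i.i.d. data, Theorem 3 may be applied after a random shuffle. This gives an order-free estimator that is equivalent to the oracle over the i.i.d. laws in $\mathcal P_n^*$.
2. The constants $\gamma_1$ and $\gamma_2$ differ, so we do not determine the best constant in Theorem 4(ii).

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. If $\xi^i$ is $\mathcal F_i$-measurable with values in a Hilbert space, then

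$$E\Big\|\sum_i\big(\xi^i-E[\xi^i\mid\mathcal F_{i-q}]\big)\Big\|^2\le q\sum_iE\|\xi^i\|^2,\tag{7}$$

because the terms in each residue class modulo $q$ are orthogonal.

We use two standard consequences of (C3). First, $\|m-\Pi m\|\le CLJ^{-\min(\beta,1)}$. Second, for $\beta\le2$ and $h\le1$ there are functions $g_j$ with $\int g_j=0$ and

$$\|m_j-g_j\|+h^2\|g_j''\|\le CLh^\beta.\tag{8}$$

They are obtained by truncating the Fourier transform at $1/h$ and centering.

For a tuple $f$ put $|f|^2=f_0^2+\sum_j(\|f_j\|^2+\|f^j\|^2)$. Let $z(u,v)=(1,(v-u)/h)^T$ and
$$\hat M_j(u)=\frac1n\sum_iK_h(u,X_j^i)\,z(u,X_j^i)z(u,X_j^i)^T.$$

**Lemma 1 (The empirical norm).** *Suppose that (C2) holds, $h\to0$ and $nh^2\to\infty$. There is $c>0$ such that, with probability tending to one uniformly, $\|f\|_*^2\ge c|f|^2$ for all $f$, and $\hat M_j(u)\ge cI$ for all $j$ and $u$.*

**Proof.** Write $\mathbf f_j=(f_j,f^j)^T$, with $f_0$ added to $f_1$. Then
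$$\|f\|_*^2=\sum_j\int\mathbf f_j^T\hat M_j\mathbf f_j+\sum_{j\ne k}\iint\mathbf f_j(u)^T\hat S_{jk}(u,w)\,\mathbf f_k(w)\,du\,dw,$$
where $\hat S_{jk}(u,w)=n^{-1}\sum_iK_h(u,X_j^i)K_h(w,X_k^i)z(u,X_j^i)z(w,X_k^i)^T$.

Replace the $i$th summand of each matrix by its conditional expectation given $\mathcal F_{i-q}$. By (7), the change in an entry of $\hat S_{jk}$ has expected squared norm at most $C/(nh^2)$. The change $D$ in an entry of $\hat M_j$ satisfies $E\|D\|^2\le C/(nh)$ and $E\|D'\|^2\le C/(nh^3)$. Since $\sup D^2\le\|D\|^2+2\|D\|\|D'\|$, we get $E\sup D^2\le C/(nh^2)$. The quadratic form therefore changes by $o_P(1)|f|^2$.

By (C2), the new form and the new matrices $\hat M_j$ dominate $\underline p$ times their counterparts for the uniform design. For that design and $h\le1/2$,
$$\int_0^1K_h(u,v)\,z(u,v)z(u,v)^Tdv\ge cI,$$
because one of the intervals $[u-h,u]$ and $[u,u+h]$ lies in $[0,1]$. This proves the claim for $\hat M_j$.

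Let $(U_j,V_j)$ be independent pairs with density $K_h(u,v)$, and put $F_j=f_j(U_j)+f^j(U_j)(V_j-U_j)/h$. The form for the uniform design is
$$\sum_j\operatorname{var}F_j+\Big(f_0+\sum_jEF_j\Big)^2.$$
By the preceding matrix inequality,
$$\operatorname{var}F_j\ge c\{\|f_j-EF_j\|^2+\|f^j\|^2\}=c\{\|f_j\|^2+(EF_j)^2+\|f^j\|^2\}.$$
Hence the form is at least $c|f|^2$. □

The next lemma is Lemma 2.4 of Song (2026); see also Eldan (2016). We include the short proof.

**Lemma 2 (Gaussian splitting).** *Let $Z$ be a standard normal vector, and let $\Phi$ be a $\Lambda$-Lipschitz map between Euclidean spaces with $E\Phi(Z)=0$. On a suitable probability space there is a vector $V$ such that $V+\Phi(Z)$ and $V-\Phi(Z)$ each have law $N(0,\Lambda^2I)$.*

**Proof.** Take $Z=W_1$ for a Brownian motion $W$. The Clark–Ocone formula gives $\Phi(Z)=\int_0^1\Gamma_t\,dW_t$, where $\Gamma_t=E[\nabla\Phi(W_1)\mid W_t]$ has operator norm at most $\Lambda$. With an independent Brownian motion $W'$, put $V=\int_0^1(\Lambda^2I-\Gamma_t\Gamma_t^T)^{1/2}dW'_t$. Lévy's characterization of Brownian motion gives the claim. □

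Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The next lemma adapts the usual second moment calculation for mixtures with matching means.

**Lemma 3 (Hidden labels).** *For $\nu\in(1/2,1)$ there are $c_\nu,C_\nu>0$ with the following property. Let $\iota_i$ be at most $N$ independent $0$–$1$ variables. Let $\mu_i^\pm\in\mathbb R$ and $a_i\in\mathbb R^p$ be functions of $\iota_i$ such that*
$$E\mu_i^+=E\mu_i^-,\qquad|\mu_i^\pm|^2\le M/N,\qquad|a_i|^2\le A/N,\qquad pA\le c_\nu.$$
*Let $a$ be the matrix with rows $a_i^T$, and let $Q^\pm$ be the mixture over the labels of $N(\mu^\pm,I-aa^T)$. Then*
$$d_H^2(Q^+,Q^-)\le C_\nu e^{C_\nu M}N^{-\nu}.$$

**Proof.** Densities, integrals and norms in this proof refer to the standard normal law. For complex $z$ put $\mathcal E(z,y)=\exp(zy-z^2/2)$. Let $\zeta\sim N(0,I_p)$, and put $z_i^\pm=\mu_i^\pm+\sqrt{-1}\,\langle a_i,\zeta\rangle$.

Given the labels, $N(\mu^\pm,I-aa^T)$ has density $E_\zeta\prod_i\mathcal E(z_i^\pm,y_i)$, as one sees by comparing characteristic functions. Fubini's theorem applies because the modulus of the product has integral at most $e^{A|\zeta|^2/2}$. Thus $Q^\pm$ has density
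$$f^\pm=E_\zeta F_\zeta^\pm,\qquad F_\zeta^\pm(y)=\prod_iE_{\iota_i}\mathcal E(z_i^\pm,y_i).$$

Fix $\zeta$ and put $D=M+A|\zeta|^2$. Since $\int\mathcal E(z,\cdot)\overline{\mathcal E(w,\cdot)}=e^{z\bar w}$, for any two signs $s,s'$ we have
$$\langle F^s_\zeta,F^{s'}_\zeta\rangle=\prod_iE\exp\big\{z_i^s(\iota_i)\overline{z_i^{s'}(\iota_i')}\big\},$$
where $\iota_i'$ is an independent copy of $\iota_i$. Each factor has modulus at most $e^{D/N}$. It is also within $\frac12(D/N)^2e^{D/N}$ of $1+|Ez_i^+|^2$, whatever the signs. Any two of the four products therefore differ by at most $D^2e^D/N$. It follows that $\|F_\zeta^+-F_\zeta^-\|\le2e^DN^{-1/2}$.

For $pA\le1/4$ we have $Ee^{A|\zeta|^2}\le\sqrt2$, so Minkowski's inequality gives

$$\|f^+-f^-\|\le3e^MN^{-1/2}.\tag{9}$$

Next let $t=(2\nu-1)/(1-\nu)$. For $(t+1)v<1$, the density of $N(\mu,1-v)$ raised to the power $-t$ has integral
$$\frac{(1-v)^{(t+1)/2}}{\{1-(t+1)v\}^{1/2}}\exp\Big[\frac{t(t+1)\mu^2}{2\{1-(t+1)v\}}\Big].$$
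Diagonalize $aa^T$, whose trace is at most $A$, and apply Jensen's inequality to the mixture over labels. If $(t+1)A\le1/2$, this gives

$$\int(f^+)^{-t}\le\sqrt2\,e^{t(t+1)M}.\tag{10}$$

Finally, $(\sqrt{f^+}-\sqrt{f^-})^2$ is bounded both by $|f^+-f^-|$ and by $|f^+-f^-|^2/f^+$. It is therefore bounded by $|f^+-f^-|^{2\nu}(f^+)^{1-2\nu}$. Hölder's inequality, (9) and (10) complete the proof. □

**Lemma 4 (Reverse sweeps).** *Suppose that $n_b\ge\max(J,2q)$ for all $b$ and that $\|g^{[B+1]}-\Pi m\|=O_P(r_n)$. For a nonrandom $w\in L_2[0,1]$, which may depend on $n$, put $A_w=\int|w|+(J/n)^{1/2}\|w\|$. With $\eta$ and $\gamma_2$ as in Theorem 3, over $\mathcal P_n$,*
$$\frac1{n_1}\sum_{i\in T_1}w(X_1^i)\,(g^{[2]}-m)_{-1}(X^i)=A_w\,O_P\big(\gamma_2^Br_n+(\kappa n)^{-1/2}+J^{-\min(\beta,1)}\big).$$

**Proof.** Put $m^\perp=m-\Pi m$, $\Delta_b=g^{[b]}-\Pi m$ and
$$S_1=\frac1{n_1}\sum_{i\in T_1}w(X_1^i)(\phi_{X^i})_{-1}.$$
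The left side of the claim equals $\langle S_1,\Delta_2\rangle-n_1^{-1}\sum_{T_1}w(X_1^i)m^\perp_{-1}(X^i)$. The second term has expected absolute value at most $\overline p\,A_w\|m^\perp\|$.

Each summand of $S_1$ has conditional mean of norm at most $\overline p\int|w|$ and second moment at most $\overline p\,dJ\|w\|^2$. Hence $E\|S_1\|^2\le CA_w^2$ by (7).

Define self-adjoint operators on $\mathcal H_J$ by $\Gamma_bf=n_b^{-1}\sum_{T_b}f(X^i)\phi_{X^i}$. Let $\mathcal G$ be the $\sigma$-field at the end of period $b-1$, and let $S\in\mathcal H_J$ be $\mathcal G$-measurable. The first $q$ terms of $\Gamma_bS$ have total norm at most $qd\|S\|$. For the other terms $S$ is $\mathcal F_{i-q}$-measurable. Then $S(X^i)\phi_{X^i}$ has conditional mean $\Pi(Sp^i)$ and conditional second moment at most $\overline p\,dJ\|S\|^2$. By (C2) and the conditional form of (7),

$$E[\langle S,\Gamma_bS\rangle\mid\mathcal G]\ge\tfrac12\underline p\,\|S\|^2,\qquad E[\|\Gamma_bS\|^2\mid\mathcal G]\le C_1\|S\|^2,\tag{11}$$

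where $C_1\ge1$ depends only on $d,q,\overline p$.

Put $\eta_0=\underline p/(2C_1)$ and $S_b=(I-\eta\Gamma_b)S_{b-1}$. Then (11) gives $E\|S_b\|^2\le\gamma_2^2E\|S_{b-1}\|^2$. By (6),
$$\Delta_b=(I-\eta\Gamma_b)\Delta_{b+1}+\frac\eta{n_b}\sum_{i\in T_b}\{\varepsilon^i+m^\perp(X^i)\}\phi_{X^i}.$$
Taking inner products with $S_{b-1}$ and summing over $b$ yields
$$\langle S_1,\Delta_2\rangle=\langle S_B,\Delta_{B+1}\rangle+\sum_{b=2}^B\frac\eta{n_b}\sum_{i\in T_b}S_{b-1}(X^i)\{\varepsilon^i+m^\perp(X^i)\}.$$

The first term is $O_P(A_w\gamma_2^Br_n)$ by the Cauchy–Schwarz inequality. The variables $S_{b-1}(X^i)\varepsilon^i$ are martingale differences, and (11) gives $E\,n_b^{-1}\sum_{T_b}S_{b-1}(X^i)^2\le CA_w^2\gamma_2^{2b}$. So the $b$th term of the sum has expected absolute value at most $CA_w\gamma_2^b(n_b^{-1/2}+\|m^\perp\|)$. Since $n_b^{-1/2}\le Cb(\kappa n)^{-1/2}$, summation over $b$ proves the lemma. □

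**Proof of Theorem 1.** Let $\Omega_n$ be the event of Lemma 1. On it the quadratic form is bounded and coercive, so (2) has a unique minimizer.

Take $g_j$ from (8), and let $g$ be the tuple with entries $m_0$, $g_j$ and $hg_j'$. Put $R_j(u,v)=m_j(v)-g_j(u)-g_j'(u)(v-u)$. By (8) and Taylor's formula with integral remainder,

$$\iint R_j(u,v)^2K_h(u,v)\,du\,dv\le CL^2h^{2\beta}.\tag{12}$$

Hence $E\|m-g\|_*^2\le CL^2h^{2\beta}$, where $m$ stands for the vector of values $m(X^i)$.

Let $\Delta$ be the minimizer minus $g$. The normal equations give
$$\|\Delta\|_*^2=\langle\varepsilon,\Delta\rangle_*+\langle m-g,\Delta\rangle_*.$$
We have $|\langle\varepsilon,\Delta\rangle_*|\le Z|\Delta|$, where
$$Z^2=\Big(\frac1n\sum_i\varepsilon^i\Big)^2+\sum_j\Big\|\frac1n\sum_iK_h(\cdot,X_j^i)z(\cdot,X_j^i)\varepsilon^i\Big\|^2.$$
By (C1), $EZ^2\le C\sigma^2/(nh)$. On $\Omega_n$ it follows that $|\Delta|\le C(Z+\|m-g\|_*)$. Thus the right side of (3) bounds $(E1_{\Omega_n}|\Delta|^2)^{1/2}$, and (3) follows from (8).

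Now consider a law in $\mathcal P_n^*$. The normal equation for the first component gives
$$\hat M_1(x_*)\begin{pmatrix}\tilde m_0+\tilde m_1(x_*)-m_0-m_1(x_*)\\ \tilde m^1(x_*)-hm_1'(x_*)\end{pmatrix}=\frac1n\sum_iK_h(x_*,X_1^i)\,z(x_*,X_1^i)\,\xi^i,$$
where
$$\begin{aligned}\xi^i={}&\varepsilon^i+\{m_1(X_1^i)-m_1(x_*)-m_1'(x_*)(X_1^i-x_*)\}\\&+\sum_{k\ge2}\int\Big\{R_k(u,X_k^i)-\Delta_k(u)-\Delta^k(u)\frac{X_k^i-u}h\Big\}K_h(u,X_k^i)\,du.\end{aligned}$$

By (C1), (C2) and (12), the contribution of the terms without $\Delta$ has expected norm at most the right side of (3). The terms with $\Delta$ contribute at most $C|\Delta|\sum_k\|\hat p_k\|$, where
$$\hat p_k(u)=\frac1n\sum_iK_h(x_*,X_1^i)K_h(u,X_k^i).$$
By (C2) and (7), $E\|\hat p_k\|^2\le C+C/(nh^2)$. The pointwise bound now follows from the Cauchy–Schwarz inequality, Lemma 1 and $|\tilde m_0-m_0|\le|\Delta|$. □

**Proof of Theorem 2.** By rescaling we may take $\sigma=1$. In this proof put
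$$J=\lceil(L^2n)^{1/(2\beta+1)}\rceil,\qquad N=2n/J,\qquad\rho=c\,2^{-B},\qquad\tau=\rho L^{1/(2\beta+1)}r_n,$$
where $c$ is the constant in (4). For large $n$,

$$N\tau^2\le2\rho^2,\qquad\tau J^\beta\le2^\beta\rho L.\tag{13}$$

*Step 1: the design densities.* Choose an infinitely differentiable function $\chi$ that is supported in $[-1,2]$, equals one on $[0,1]$, and satisfies $|\chi|\le1$ and $\int\chi=0$. Read $x_2$ modulo $1$ and $k$ modulo $J$. Put $\chi_k(x_2)=\chi(Jx_2-k)$, and let $\chi[u]=\sum_ku_k\chi_k$ for $u\in\mathbb R^J$.

Call $\{x:k/J\le x_2<(k+1)/J\}$ *strip $k$*. On it $\chi_k=1$, and only $\chi_{k-1},\chi_k,\chi_{k+1}$ can be nonzero. We have $\int\chi[u]=0$ and

$$\|\chi[u]\|_{H^\beta}\le CJ^{\beta-1/2}|u|.\tag{14}$$

To see (14), multiply the periodic function by a fixed smooth cutoff. The bound is immediate for integer orders, and Hölder's inequality in the Fourier domain gives the other orders.

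Let $s_k^l=\sin Z_k^l$ for $1\le l\le B$, where the $Z_k^l$ are independent standard normal variables. Put
$$v=E(s_k^l)^2=\frac{1-e^{-2}}2,\qquad\omega_b=\Big(\frac\delta{30}\Big)^{B-b},\qquad\alpha_b=\frac{4\omega_{b-1}}{\delta v}.$$
Then $\omega_{b-1}+3\alpha_b\le\omega_b$ and $\tau\omega_0=\theta_n$. Define
$$D_b(x)=\omega_0\lambda(x_1)+\sum_{l\le b}\alpha_l\,\chi[s^l](x_2),\qquad0\le b\le B.$$
For each $x$ this is an affine function of the $s_k^l$ whose absolute coefficients sum to at most $\omega_b$.

For $1\le b\le B$ let $\psi_b=s_k^bD_{b-1}/\omega_{b-1}$ on strip $k$, and put
$$\pi_b(x)=1-\frac\delta4\{\psi_b(x_1,x_2)-\psi_b(x_1,x_2-2/J)\}.$$
Then $|\pi_b-1|\le\delta/2$ and $\int\pi_b\,dx_2=1$. So $\pi_b$ and $2\pi_b-1$ are densities on $[0,1]^d$ with uniform first marginal.

Write $E_l$ for expectation given $s^1,\dots,s^l$. On strip $k$ we have $\chi_k=1$ and $\chi_{k-2}=0$. Therefore

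$$E_{b-1}[\pi_bD_B]=E_{b-1}[\pi_bD_b]=D_{b-1}-\frac{\delta v\alpha_b}{4\omega_{b-1}}D_{b-1}=0.\tag{15}$$

Let $\Psi_k\in\mathbb R^p$ list the monomials of degree at most three in the $5B$ variables $s^l_{k'}$ with $k-3\le k'\le k+1$. Here $p\le(5B+1)^3$. On strip $k$ we can write $\pi_bD_B=\langle e_b(x),\Psi_k\rangle$, where $e_b(x)$ is nonrandom and $|e_b(x)|\le2$. Put $\Psi_k^l=E_l\Psi_k-E_{l-1}\Psi_k$. Then (15) gives

$$\pi_b(x)D_B(x)=\Big\langle e_b(x),\sum_{l\ge b}\Psi_k^l\Big\rangle\qquad\text{on strip }k.\tag{16}$$

*Step 2: the Gaussian variables.* For $l=1,\dots,B$ in turn, consider the vector consisting of $s^l$ and $l$ copies of $(-\Psi_k^l)_k$. Given the variables of lower levels, it is a centered function of $Z^l$.

Up to an additive constant, each coordinate is a product of at most three sines and a factor in $[-1,1]$. Each $Z_k^l$ enters at most $1+5pB$ coordinates. The absolute row and column sums of the Jacobian are thus at most $3$ and $3(1+5pB)$. Hence the map is $\Lambda$-Lipschitz, where $\Lambda^2=9(1+5pB)$.

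Apply Lemma 2 conditionally, with new Brownian motions at each level. This gives vectors $V^l$ and $V_k^{b,l}$, $b\le l$, with the following property. For either fixed sign, and given all variables of lower levels, the coordinates of
$$V^l\pm s^l\qquad\text{and}\qquad V_k^{b,l}\mp\Psi_k^l\quad(b\le l,\ \text{all }k)$$
are i.i.d. $N(0,\Lambda^2)$. We call all variables constructed so far *latent*. Put
$$U^\pm=\sum_l\alpha_l(V^l\pm s^l),\qquad G_k^{b\pm}=\sum_{l\ge b}(V_k^{b,l}\mp\Psi_k^l).$$

Fix a sign and suppress it. The coordinates of $U$ are i.i.d. centered normal with variance at most $\Lambda^2$. Those of $G^b$ are i.i.d. $N(0,\Lambda_b^2)$, where $\Lambda_b^2=(B-b+1)\Lambda^2$. The vector $G^b$ is built from normal coordinates of levels $l\ge b$ that enter neither $U$ nor any other $G^{b'}$. Hence

$$G^b\ \text{ is independent of }\ (U,\,G^1,\dots,G^{b-1},\,s^1,\dots,s^{b-1}).\tag{17}$$

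Since $pB\Lambda^2$ is bounded by a polynomial in $B$, we can make

$$\rho^2pB\Lambda^2\ \text{ as small as we wish, simultaneously for all }B,\tag{18}$$

by taking $c$ small.

Define the two regression functions by
$$m^\pm(x)=\pm\theta_n\lambda(x_1)+\tau\chi[U^\pm](x_2).$$
Then $m^+-m^-=2\tau D_B$. By (16), on strip $k$,

$$\pi_bm^++\tau\langle e_b,G_k^{b+}\rangle=\pi_bm^-+\tau\langle e_b,G_k^{b-}\rangle.\tag{19}$$

*Step 3: the two experiments.* Fix a sign. Given the latent variables, generate the periods independently as follows.

In period $b$, draw a binomial number with parameters $|T_b|$ and $1/2$. Call that many initial observations *early* and the others *late*. The early covariates are i.i.d. uniform. The late covariates are i.i.d. with density $2\pi_b-1$, and their errors are independent standard normal variables.

Let $\mathbf e$ be the matrix with rows $e_b(X^i)^T$, taken over the early observations in strip $k$. If it has at most $N$ rows, give these observations the error vector
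$$2\tau\,\mathbf e\,G_k^b+(I-4\tau^2\Lambda_b^2\,\mathbf e\mathbf e^T)^{1/2}\zeta,$$
where $\zeta$ is a new standard normal vector. The square root exists by (13) and (18). If there are more than $N$ rows, use $\zeta$ itself. In all cases put $Y^i=m^\pm(X^i)+\varepsilon^i$.

We check that this is a mixture of admissible laws. Condition on $U$, the earlier periods, the binomial number and the early covariates. By (17), the coordinates of $G^b$ are still i.i.d. $N(0,\Lambda_b^2)$, so the early errors are i.i.d. standard normal. For a late observation, condition instead on the latent variables, the binomial number and the past.

Averaging in both cases gives the following. Given $U$ and the observed past, $X^i$ has a density in $[1-\delta,1+\delta]$ with uniform first marginal, and $\varepsilon^i$ is an independent standard normal variable. Thus the law of the data given $U$ satisfies (C1), (C2) and the last assertion of the theorem.

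The event $|U|^2\le2\Lambda^2J$ has probability tending to one. On it, (13), (14) and (18) give $\|m_2\|_{H^\beta}\le C\rho\Lambda L\le L$. The conditions on $m_1$ hold for large $n$ because $\theta_n\to0$. Let $P_n^\pm$ be the law of the data conditioned on this event. The conditioning changes the law by $o(1)$ in total variation, so we may ignore it in proving (5).

*Step 4: comparison after shuffling.* Permute the observations at random within each period. Invariant statistics are unchanged, so it suffices to bound the total variation distance between the two shuffled samples.

Let $\iota_i$ indicate that the observation now in position $i$ was early. Given the latent variables, the pairs $(X^i,\iota_i)$ in period $b$ are i.i.d. Here $X^i$ has density $\pi_b$, and
$$P(\iota_i=1\mid X^i)=\frac1{2\pi_b(X^i)}.$$
The joint law of the latent variables, the covariates and the labels does not depend on the sign. Since $\pi_b\le3/2$, Chernoff's inequality bounds the probability that some strip contains more than $N$ observations by $Je^{-c'n/J}\to0$.

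Condition on the latent variables and the covariates, outside this exceptional event. The response vectors of the $BJ$ groups defined by period and strip are then independent. In group $(b,k)$ they have the laws $Q^\pm$ of Lemma 3, with
$$\mu_i^\pm=m^\pm(X^i)+2\tau\iota_i\langle e_b(X^i),G_k^{b\pm}\rangle,\qquad a_i=2\tau\Lambda_b\,\iota_i\,e_b(X^i).$$
Identity (19) says exactly that $E\mu_i^+=E\mu_i^-$. By (13), the size conditions hold with $A=32\rho^2B\Lambda^2$ and
$$M=C\rho^2\sum_\pm\Big(1+\sum_{|k'-k|\le1}|U^\pm_{k'}|^2+|G_k^{b\pm}|^2\Big).$$

Choose $\nu\in(1/2,1)$ with $2\beta\nu>1$. For each sign, the expression for $M$ involves $p+3$ independent centered normal variables with variances at most $B\Lambda^2$. By (18) and the Cauchy–Schwarz inequality, we can choose $c$, depending only on $\beta$, so that $pA\le c_\nu$ and $Ee^{C_\nu M}\le2$.

Squared Hellinger distance is subadditive over products, and $d_H$ bounds total variation. The total variation distance between the shuffled samples is therefore at most
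$$o(1)+(2C_\nu BJN^{-\nu})^{1/2}.$$
This tends to zero because $N\asymp J^{2\beta}$ and $B\le\log n$. □

**Proof of Corollary 1.** The laws with $m\equiv0$ belong to $\mathcal P_n$ for every $\beta$ and $L$. We may therefore apply Theorem 2 with $\beta=2$, $B=1$ and a small $L$. Choose $\lambda$ equal to one near $x_*$. Under either mixture, with probability tending to one,

$$\ddot m_1(x_*)=\pm\theta_n+W_n,\tag{20}$$

where $W_n$ is the local linear fit to the i.i.d. pairs $(X_1^i,\varepsilon^i)$. The variable $n^{2/5}W_n$ converges in law to a nondegenerate centered normal variable $W$.

Suppose that the corollary is false. Then smooth backfitting applied to $(X^i,\varepsilon^i)$ gives $W_n+o_P(n^{-2/5})$, uniformly over the laws in both mixtures. By Theorem 1 with $\sigma=0$, smooth backfitting applied to $(X^i,m(X^i))$ gives $\pm\theta_n+R_n$, where $E[1_{\Omega_n}|R_n|]\le CLn^{-2/5}$.

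The estimator is linear in the responses, and $t=n^{2/5}\theta_n$ is a constant multiple of $L^{1/5}$. Hence
$$(E_n^+-E_n^-)\tanh\{n^{2/5}\tilde m_1(x_*)\}\ge E\tanh(W+t)-E\tanh(W-t)-CL+o(1).$$
For small $L$ the right side is at least $cL^{1/5}-CL+o(1)$, which is bounded away from zero. This contradicts (5). □

**Proof of Theorem 3.** In both cases $n_b\ge\max(J,2q)$ for large $n$. Theorem 1 gives $\|g^{[B+1]}-\Pi m\|=O_P(r_n)$, so Lemma 4 applies. Note that
$$Y^i-g^{[2]}_{-1}(X^i)=m_1(X_1^i)+\varepsilon^i-(g^{[2]}-m)_{-1}(X^i).$$

For (i), let $h=h_*$, and apply Lemma 4 with $w$ equal to each coordinate of $K_h(x_*,\cdot)z(x_*,\cdot)$. Then $A_w=O(1)$. By Lemma 1, the local moment matrix of $T_1$ has an inverse of order $O_P(1)$. Therefore $\check m_1(x_*)$ differs from the oracle estimator based on $T_1$ by
$$O_P\big(\gamma_2^Br_n+n^{-9/20}+n^{-(4/5)\min(\beta,1)}\big)=O_P(\gamma_2^Br_n)+o_P(n^{-2/5}).$$

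It remains to compare the two oracle estimators. The error of $\ddot m_1(x_*)$ is the first coordinate of $\hat M_1(x_*)^{-1}R$. Here $R$ is the kernel-weighted average of the errors and the Taylor remainders of $m_1$, and $R=O_P(n^{-2/5})$. By (C1) and (C2), deleting the at most $\kappa n$ terms outside $T_1$ changes $\hat M_1(x_*)$ by $O_P(\kappa)$ and $R$ by $O_P(\kappa^{1/2}n^{-2/5})$. This proves (i).

For (ii), take $w(u)=2u-1$. By (C2) and (7), $n_1^{-1}\sum_{T_1}w(X_1^i)^2\ge\underline p/3+o_P(1)$. By (C1), $n_1^{-1}\sum_{T_1}w(X_1^i)\varepsilon^i=O_P(n^{-1/2})$. Lemma 4 bounds the remaining term, and $J^{-\min(\beta,1)}=o(n^{-1/2})$. □

**Proof of Theorem 4.** Sufficiency follows from Theorem 3(i), applied with $\min\{B_n,\lfloor(\log n)^2\rfloor\}$ periods.

For necessity, suppose that $n^{2/5}\gamma_1^{B_n}r_n$ is bounded away from zero along a subsequence. Then $B_n\le\log n$ eventually along it. Apply Theorem 2 with $\lambda$ equal to one near $x_*$. By (20), an estimator $\hat m$ with the oracle property satisfies
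$$n^{2/5}\hat m=\pm n^{2/5}\theta_n+n^{2/5}W_n+o_P(1)\qquad\text{under }P_n^\pm.$$
Hence $P_n^+(\hat m>0)-P_n^-(\hat m>0)$ stays bounded away from zero along the subsequence. This contradicts (5).

Statements (i) and (ii) follow because $n^{2/5}r_n$ equals one for $\beta=2$ and is a positive power of $n$ for $\beta<2$. □
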